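# The Cost of the Assumed Rank in Sparse Group Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse group inductive matrix completion fits a coefficient matrix $UV^\top$ with $k$ latent dimensions and selects side features by penalizing the row norms of both factors. We ask how the number of entries needed for exact recovery depends on the assumed rank $k$. Take $d$ Gaussian features, $s$ of them informative, and a well-conditioned, evenly spread target of rank $r$. For $k\ge2$ the threshold is $\min\{rs^2,\ s\sqrt{rd},\ kd\}$ up to logarithms, and for $k\ge 3$ we determine it up to constants. For $k=r=1$ it is $\min\{s^{3/2},d\}$ up to a logarithm, so one spare latent dimension raises the exponent of $s$ from $3/2$ to $2$. Over all targets of a given rank $r\ge2$ the threshold has order $\min\{k,s\}\,d$. Finally, for well-conditioned, evenly spread targets a ridge term on the factors lowers the threshold to $O(rs\ln(ed/s))$ at every $k\ge r$.

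## 1 Introduction

Matrix completion reconstructs a low-rank matrix from some of its entries. When rows and columns come with feature vectors $x_i,y_j\in\mathbb R^d$, *inductive matrix completion* models the entries as $x_i^\top Wy_j$. The number of observations needed is then governed by $d$ rather than by the size of the matrix [2, 3].

Often only $s\ll d$ of the features matter. For this situation Nazarov, Shirokikh, Burkina, Fedonin and Panov [1] proposed *sparse group inductive matrix completion* (SGIMC). It writes $W=UV^\top$ with $U,V\in\mathbb R^{d\times k}$ and penalizes $\|U\|_{2,1}+\|V\|_{2,1}$, the sum of the Euclidean norms of all rows. Their theory takes $k$ equal to the true rank $r$ and bounds the sample size for risk $\epsilon$ by $O(s^4r^2\ln d/\epsilon^2)$. Their experiments also use $k>r$, and still reach zero error.

This raises a question: what does the assumed rank cost? We answer it for the global minimizers of the noiseless problem with Gaussian features. Call a target *regular* if it is well conditioned and evenly spread over the informative features. The contributions are as follows.

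- For regular targets and $k\ge3$ we find the exact recovery threshold up to constants. It equals $\min\{rs^2,s\sqrt{rd},kd\}$ up to a logarithm. The case $k=2$ is the same up to one more logarithm.
- For regular targets and $k=r=1$ the threshold has order $s^{3/2}\ln d$ when $d\ge s^2$.
- Over all targets of rank $r\ge2$ the threshold has order $\min\{k,s\}\,d$. It is linear in $d$ even when $s=2$.
- A ridge term, which [1] uses only to make an algorithmic step strongly convex, gives exact recovery of regular targets from $O(rs\ln(ed/s))$ entries at every $k\ge r$.

Section 1.1 reviews the literature and Section 2 states the problem. Section 3 studies the penalty that the factors induce on their product. Section 4 presents the thresholds and Section 5 concludes. The probabilistic proofs are in the appendices.

### 1.1 Related work

Recovery guarantees for inductive matrix completion begin with [2, 3]; see [4] for recent progress with noise and inexact features. These results do not select features. Under Gaussian rank-one measurements, nuclear norm minimization needs $O(rd)$ observations [5]. With a pure ridge penalty on the factors, the sharp restricted isometry threshold for global minimizers does not depend on the assumed rank [6].

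For matrices that are both sparse and of low rank, the paper [7] shows that combining the usual convex penalties is no better in order than using the best one alone. Nearly $rs$ measurements suffice for a computationally hard atomic norm [8] and for decoders with exact rank and support constraints [9]. Comparable sample sizes suffice for iterative methods started near the target [10, 11]. The closest result to our Theorem 4 is that of Maly [12], who puts entrywise elastic-net penalties on the factors. His error bound for global minimizers has an additive term that remains without noise, so it does not give exact recovery.

For $k=1$ the SGIMC objective is that of $\ell_1$-BranchHull [13], which needs $O(s\ln^2d)$ measurements but is given the signs of the two linear factors of each observation. Theorem 2 shows that the exponent is $3/2$ without those signs. That sparse bilinear objectives can prefer a spiky factor is known in blind deconvolution [14]. Group penalties on the *columns* of the factors induce Schatten quasi-norms [15], whereas the row groups of [1] induce a penalty that is not spectral. We know of no earlier exact recovery threshold for this penalty.

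## 2 Interpolating with the sparse-group penalty

Let $M=XW_0Y^\top$, where $X\in\mathbb R^{n_1\times d}$ and $Y\in\mathbb R^{n_2\times d}$ have independent standard Gaussian entries. The fixed target $W_0$ has rank $r$. Its nonzero rows and columns form sets $S$ and $T$ with $|S|=|T|=s\le d/2$.

We observe $m$ entries of $M$, chosen independently of the features, no two in the same row or column. Uniform sampling produces such a set with probability at least $1-m^2/\min\{n_1,n_2\}$. After relabelling and discarding unused rows, we have $X,Y\in\mathbb R^{m\times d}$ and the data are
$$z=\mathcal A(W_0),\qquad \mathcal A(W)_\ell=x_\ell^\top Wy_\ell,\quad \ell=1,\dots,m.$$
Our recovery guarantees remain valid if further entries are observed.

For $k\ge r$ and $\mu\ge0$ consider
$$\min_{U,V\in\mathbb R^{d\times k}}F_\mu(U,V)\quad\text{subject to}\quad\mathcal A(UV^\top)=z,\tag{1}$$
$$F_\mu(U,V)=\|U\|_{2,1}+\|V\|_{2,1}+\tfrac\mu2\big(\|U\|_F^2+\|V\|_F^2\big).$$
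The case $\mu=0$ is noiseless SGIMC. In that case unequal weights on the two group norms can be removed by rescaling the factors. We say that (1) *recovers* $W_0$ if every minimizer satisfies $UV^\top=W_0$.

**Definition 1.** Let $W_0=P\Sigma Q^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r$. The target is *$\kappa$-regular* if $\sigma_1\le\kappa\sigma_r$ and every nonzero row of $P$ and $Q$ has norm between $\kappa^{-1}\sqrt{r/s}$ and $\kappa\sqrt{r/s}$.

The target in the synthetic experiments of [1], an identity block with $s=r$, is $1$-regular.

Positive constants $c,C$ may change from line to line. They depend only on $\kappa$, and are absolute where regularity is not assumed. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and put $L_a=\ln(ed/a)$ and $L=L_1$. The rows of $U,V$ are $u_i,v_j$. The matrices $U_I$ and $H_{IJ}$ are obtained by zeroing all entries outside the rows $I$ and the block $I\times J$, respectively.

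## 3 The induced penalty

Taking infima over factorizations of any width, define
$$\psi(W)=\tfrac12\inf_{UV^\top=W}F_0(U,V),\qquad \Phi(W)=\psi(W)^2=\inf_{UV^\top=W}\|U\|_{2,1}\|V\|_{2,1}.$$
Concatenating factors, and splitting their rows, give respectively
$$\psi(W+W')\le\psi(W)+\psi(W'),\qquad \psi(W_{IJ})+\psi(W_{I^cJ^c})\le\psi(W).\tag{2}$$
Taking coordinate vectors as the columns of $V$ gives
$$\Phi(W)\le b\,\|W\|_{2,1}\quad\text{if $W$ has at most $b$ nonzero columns.}\tag{3}$$
We also use
$$\|H\|_*\le\sqrt q\,\|H\|_F+\|E\|_*\quad\text{if }\operatorname{rank}(H-E)\le q.\tag{4}$$
To see this, write $H=\Pi H+(\mathrm{Id}-\Pi)E$, where $\Pi$ projects onto the range of $H-E$.

### 3.1 A nonlinear certificate

The function $\Phi$ is not convex, so we need a substitute for a subgradient. Let $(U_0,V_0)$ minimize $F_\mu$ among the factorizations of $W_0$ of width $r$. Its nonzero rows $u_i^0,v_j^0$ are indexed by $S$ and $T$. Let $A$ have rows $(\|u_i^0\|_2^{-1}+\mu)u_i^0$ for $i\in S$ and zero rows elsewhere. Define $B$ from $V_0$ in the same way.

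**Lemma 1.** The matrices $A^\top U_0$ and $B^\top V_0$ equal the same positive definite matrix $\Lambda$. Put $\gamma=\|A\|\,\|B\|\,\|\Lambda^{-1}\|_F$. For factors $U,V$ of any width,
$$\|A^\top U\|_*+\|B^\top V\|_*\ge2\operatorname{tr}\Lambda-2\gamma\|UV^\top-W_0\|_F.\tag{5}$$

*Proof.* Both matrices are symmetric and positive definite by construction. For every $E\in\mathbb R^{r\times r}$, the derivative of $F_\mu(U_0e^{tE},V_0e^{-tE^\top})$ vanishes at $t=0$. This says that they are equal.

Let $H=UV^\top-W_0$. List in decreasing order the eigenvalues $\lambda_i$ of $\Lambda$ and the singular values $\nu_i$ of
$$(A^\top U)(B^\top V)^\top=\Lambda^2+A^\top HB.$$
Horn's inequality [17, Theorem 3.3.14] states that $\sum_i\sigma_i(E_1E_2)^{1/2}\le\sum_i(\sigma_i(E_1)\sigma_i(E_2))^{1/2}$. So the left side of (5) is at least $2\sum_i\sqrt{\nu_i}$, as in the two-factor formula for the Schatten-$1/2$ quasi-norm [18]. By Cauchy–Schwarz and Mirsky's perturbation inequality,
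$$\sum_i|\sqrt{\nu_i}-\lambda_i|\le\sum_i\frac{|\nu_i-\lambda_i^2|}{\lambda_i}\le\|\Lambda^{-1}\|_F\|A^\top HB\|_F\le\gamma\|H\|_F.\qquad\square$$

For $\mu=0$ the nonzero rows of $A$ and $B$ are unit vectors. Hence $\|A^\top U\|_*\le\|U_S\|_{2,1}$, likewise for $V$, and $\operatorname{tr}\Lambda=\|U_0\|_{2,1}=\|V_0\|_{2,1}$. It follows that
$$\psi(W_0)=\operatorname{tr}\Lambda,\qquad\psi(W)\ge\psi(W_0)-\gamma\|W-W_0\|_F.\tag{6}$$
This argument applies to any nonzero matrix in place of $W_0$. The infimum defining $\psi(W)$ is therefore attained at width $\operatorname{rank}W$. Thus SGIMC minimizes the single function $\Phi$ over interpolants of rank at most $k$, and the assumed rank only determines which competitors are admitted.

### 3.2 Regular targets

Multiplying $W_0$ by $t$ and $\mu$ by $t^{-1/2}$ gives an equivalent problem. Unless stated otherwise, proofs about regular targets use the normalization $\sigma_1=s/r$, so that $\|W_0\|_F\le s/\sqrt r$.

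**Lemma 2.** Let $W_0$ be $\kappa$-regular, $\sigma_1=s/r$ and $0\le\mu\le\kappa$. Then $cs\le F_\mu(U_0,V_0)\le Cs$ and $\gamma\le C\sqrt r$.

*Proof.* Write $U_0=PK_1$ and $V_0=QK_2$ with $K_1K_2^\top=\Sigma$. Let $g=\sqrt{r/s}\,\max\{\|K_1\|,\|K_2\|\}$. The singular values of $K_1$ and $K_2$ lie between $\sqrt{s/r}/(\kappa g)$ and $g\sqrt{s/r}$. So all nonzero rows of $U_0,V_0$ have norms in $[1/(\kappa^2g),\kappa g]$.

The weights $\|u_i^0\|_2^{-1}+\mu$ and $\|v_j^0\|_2^{-1}+\mu$ are therefore within a factor $\kappa^3g^2$ of each other. The identity $A^\top U_0=B^\top V_0$ gives $K_1^\top K_1\preceq\kappa^3g^2K_2^\top K_2$. Multiplying by $K_1$ on the left and $K_1^\top$ on the right yields
$$(K_1K_1^\top)^2\preceq\kappa^3g^2\Sigma^2.$$
The same holds for $K_2$. Hence $g^4\le\kappa^3g^2$, that is, $g\le\kappa^{3/2}$.

All nonzero row norms and all weights thus lie in $[c,C]$. Consequently $\|A\|,\|B\|\le C\sqrt{s/r}$ and $\Lambda\succeq c(s/r)\mathrm{Id}$. Both claims follow. $\square$

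The next lemma shows that if a matrix costs no more than the target, then its error has small induced penalty relative to its Frobenius norm.

**Lemma 3.** In the setting of Lemma 2 let $\mu=0$. Suppose $F_0(U,V)\le2\psi(W_0)$, and put $H=UV^\top-W_0$. Then
$$\|U_{S^c}\|_{2,1}+\|V_{T^c}\|_{2,1}\le2\gamma\|H\|_F,\qquad\Phi(H)\le Cs\sqrt r\,\|H\|_F.$$

*Proof.* Let $\Pi$ project onto the span of the rows of $A^\top U$ and $B^\top V$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Then $\operatorname{rank}\Pi\le2r$ and $\|A^\top U\|_*=\|A^\top U\Pi\|_*\le\sum_{i\in S}\|\Pi u_i\|_2$. The same holds for $V$, so (5) gives
$$\|U_{S^c}\|_{2,1}+\|V_{T^c}\|_{2,1}+\sum_{i\in S}\big(\|u_i\|_2-\|\Pi u_i\|_2\big)+\sum_{j\in T}\big(\|v_j\|_2-\|\Pi v_j\|_2\big)\le2\gamma\|H\|_F.\tag{7}$$
This proves the first claim.

Put $a_i=1+\|u_i\|_2$, $b_j=1+\|v_j\|_2$ and $\tilde H=\operatorname{diag}(a)^{-1/2}H_{ST}\operatorname{diag}(b)^{-1/2}$. In the decomposition
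$$H_{ST}=(U_S\Pi V_T^\top-W_0)+U_S\Pi^\perp V_T^\top$$
the first term has rank at most $3r$. Since $\|\Pi^\perp u_i\|_2^2\le2a_i(\|u_i\|_2-\|\Pi u_i\|_2)$, the second term after rescaling has nuclear norm at most
$$\frac12\sum_{i\in S}\frac{\|\Pi^\perp u_i\|_2^2}{a_i}+\frac12\sum_{j\in T}\frac{\|\Pi^\perp v_j\|_2^2}{b_j}\le2\gamma\|H\|_F.$$
As $\|\tilde H\|_F\le\|H\|_F$, inequality (4) gives $\|\tilde H\|_*\le C\sqrt r\|H\|_F$.

Factor $\tilde H=E_1E_2^\top$, with rows supported on $S$ and $T$ and $\|E_1\|_F^2=\|E_2\|_F^2=\|\tilde H\|_*$. Undoing the rescaling and applying Cauchy–Schwarz gives
$$\Phi(H_{ST})\le\Big(\sum_{i\in S}a_i\sum_{j\in T}b_j\Big)^{1/2}\|\tilde H\|_*\le Cs\sqrt r\,\|H\|_F.$$
Finally, $H=H_{ST}+U_{S^c}V^\top+U_SV_{T^c}^\top$. By (7) and Lemma 2, each of the last two terms has $\Phi\le Cs\sqrt r\|H\|_F$. Subadditivity (2) completes the proof. $\square$

## 4 Theoretical analysis

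The thresholds are expressed through
$$D(\theta)=\begin{cases}\theta^2\ln(ed/\theta^2),&0<\theta^2\le d,\\ \theta\sqrt d,&\theta^2\ge d.\end{cases}$$
This function is increasing, $D(\theta)/\theta^2$ is nonincreasing, and $D(\theta)\le2\theta\sqrt d$. All four theorems are proved in Appendix B.

### 4.1 Two or more latent dimensions

**Theorem 1.** Let $W_0$ be $\kappa$-regular, $\mu=0$ and $k\ge\max\{r,2\}$. Put
$$m_*=\min\{kd,\ D(s\sqrt r)\}.$$

(a) If $m\ge Cm_*$, then (1) recovers $W_0$ with probability at least $1-e^{-cm}$.

(b) Suppose that $k\ge3$ and $m\le cm_*$, or that $k=2$ and $m\ln(em)\le cm_*$. Then with probability at least $0.9$ every minimizer satisfies $\|UV^\top-W_0\|_F\ge c\|W_0\|_F$.

We note that for $d\le rs^2$ the threshold grows linearly in $k$ until it saturates at $s\sqrt{rd}$. This is the geometric mean of $s^2$ and $rd$, the sample sizes associated with the entrywise lasso and the nuclear norm. In every regime $m_*\ge\min\{s^2,rd\}$. So for $k\ge3$ even a global minimizer of this nonconvex objective does not pass the barrier found in [7] for convex penalties.

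For the identity target of [1], with $k\ge3$ and $d\ge r^3$, the threshold has order $r^3\ln(ed/r^3)$. That target has only $r$ nonzero entries.

### 4.2 One latent dimension

**Theorem 2.** Let $W_0$ be $\kappa$-regular, $\mu=0$ and $k=r=1$.

(a) If $m\ge C\min\{d,\ s^{3/2}\ln(ed)\}$, then (1) recovers $W_0$ with probability at least $1-Ce^{-cm^{2/3}}$.

(b) If $m\le c\min\{d,\ D(s^{3/4})\}$, then with probability at least $0.9$ every minimizer satisfies $\|UV^\top-W_0\|_F\ge c\|W_0\|_F$.

For $d\ge s^2$ the two bounds match at order $s^{3/2}\ln d$. For $d=s^3$, the same rank-one target is recovered from $O(s^{3/2}\ln s)$ entries with $k=1$, but needs $\Omega(s^2)$ entries with $k=2$.

The exponent comes from small denominators. A competitor $uv^\top$ must satisfy $x_\ell^\top u=z_\ell/(y_\ell^\top v)$. Up to logarithms, a vector $v$ of bounded $\ell_1$ norm can keep the denominators above $m^{-1/3}$ and no higher. This forces $\|u\|_1$ to have order $m^{2/3}\|W_0\|_F$, whereas $\Phi(W_0)$ has order $s\|W_0\|_F$. The same cube-root scale occurs in one-bit compressed sensing of approximately sparse vectors [16].

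### 4.3 Irregular targets

**Theorem 3.** Let $\mu=0$ and $2\le r\le\min\{k,s\}$.

(a) If $m\ge C\min\{k,s\}\,d$, then with probability at least $1-e^{-cm}$ problem (1) recovers every rank-$r$ target with $s$ nonzero rows and columns.

(b) If $m\le\min\{k,s-1\}\,d$, then there is such a target that is recovered with probability at most $0.1$.

Part (b) concerns exact recovery only. Its target has one very weak informative feature, and no large error is claimed.

### 4.4 Adding the ridge term

**Theorem 4.** Let $W_0$ be $\kappa$-regular and $\kappa^{-1}\le\mu\sqrt{r\sigma_1/s}\le\kappa$. If $m\ge Crs\ln(ed/s)$, then with probability at least $1-e^{-cm}$ problem (1) recovers $W_0$ for every $k\ge r$.

We note that a rank-$r$ matrix on a known $s\times s$ support already has $r(2s-r)$ parameters, so the bound is within a logarithm of the parameter count. The weight $\mu$ has to be correct only up to a constant factor.

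## 5 Conclusions

The sparse-group penalty induces a regularizer that does not depend on the assumed rank, but its recovery threshold does. For regular targets and large $d$, the exponent of $s$ is $3/2$ with one latent dimension and $2$ with more. The competitors responsible have one factor concentrated on few features and the other spread over many. A ridge term excludes them, so it is a statistically essential part of the method.

Logarithmic gaps remain for $k=2$, and for $k=1$ when $d$ is close to $s^{3/2}$. Our results concern global minimizers and do not say that the alternating algorithm of [1] finds them. The lower bounds use observations in distinct rows and columns, and it would be interesting to know how they change when rows are observed many times.

## Appendix A. Tools for theoretical analysis

We use three standard facts, in which $\Gamma$ is an $n\times d$ standard Gaussian matrix.

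- *Quotient property* [20, Theorem 11.19]. If $n\le d/2$, then with probability at least $1-e^{-cn}$ every $w\in\mathbb R^n$ equals $\Gamma h$ for some $h$ with $\|h\|_1\le C\|w\|_2/\sqrt{L_n}$.
- *Chevet's inequality with Gaussian concentration* [21]. Fix $\rho,\beta>0$ and an orthogonal projection $\Pi$. With probability at least $1-e^{-n/2}$,
$$\sup\{\|\Gamma\Pi h\|_2:\ \|h\|_2\le\rho,\ \|h\|_1\le\beta\}\le C(\rho\sqrt n+\beta\sqrt L).\tag{8}$$
- *Sudakov's inequality* [21]. Every subset of the $\ell_1$ ball of radius $\beta$ in $\mathbb R^d$ contains a Euclidean $\delta$-net of size at most $\exp(C\beta^2L/\delta^2)$.

For a set $\mathcal H$ of matrices put
$$G=m^{-1/2}\sum_\ell x_\ell y_\ell^\top,\qquad\mathcal R(\mathcal H)=\mathbb E\sup_{H\in\mathcal H}\langle G,H\rangle.$$

**Lemma 4.** Let $\mathcal H$ be a fixed set of matrices of unit Frobenius norm with $\mathcal R(\mathcal H)\le\sqrt m/512$. With probability at least $1-e^{-cm}$, every $H\in\mathcal H$ satisfies $\|\mathcal A(H)\|_2\ge\sqrt m/256$.

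*Proof.* Mendelson's small-ball bound [19, Proposition 5.1] states that, for $\xi,t>0$ and with probability at least $1-e^{-t^2/2}$,
$$\inf_{\mathcal H}\|\mathcal A(H)\|_2\ge\xi\sqrt m\,\inf_{\mathcal H}\mathbb P(|x^\top Hy|\ge2\xi)-2\mathcal R(\mathcal H)-\xi t.$$
Here the Rademacher signs have been absorbed into the $x_\ell$. The variable $x^\top Hy$ has second moment $1$ and fourth moment at most $9$. By Paley–Zygmund, $\mathbb P(|x^\top Hy|\ge1/2)\ge1/16$. Take $\xi=1/4$ and $t=\sqrt m/32$. $\square$

Let $\|H\|_{(s)}$ be the infimum of $\sum_i\|H_i\|_*$ over decompositions $H=\sum_iH_i$ into matrices supported on blocks of size at most $2s\times2s$. This is the atomic norm of [8].

**Lemma 5.** Let $\mathcal H$ lie in the Frobenius unit ball, and let $\theta\ge1$.

(i) If $\operatorname{rank}H\le q$ on $\mathcal H$ and $m\ge Cd$, then $\mathcal R(\mathcal H)\le C\sqrt{qd}$.

(ii) If $\|H\|_{(s)}\le\theta$ on $\mathcal H$ and $m\ge CsL_s$, then $\mathcal R(\mathcal H)\le C\theta\sqrt{sL_s}$.

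(iii) If $\Phi(H)\le\theta$ on $\mathcal H$ and $m\ge CD(\theta)$, then $\mathcal R(\mathcal H)\le C\sqrt{D(\theta)}$.

*Proof.* For $\|H\|_F\le1$ and $\lambda^2\le m/2$,
$$\mathbb Ee^{\lambda\langle G,H\rangle}=\prod_i\big(1-\lambda^2\sigma_i(H)^2/m\big)^{-m/2}\le e^{\lambda^2}.$$
So the expected maximum over $e^N$ such matrices is at most $2\sqrt N$, provided $N\le m/2$. Apply this to nets of unit spheres, over all supports. For $1\le b\le a\le d$ we obtain
$$\mathbb E\max_{|I|,|J|\le a}\|G_{IJ}\|\le C\sqrt{aL_a},\qquad\mathbb E\max_{|I|\le a,\,|J|\le b}\|G_{IJ}\|_F\le C\sqrt{ab+aL_a}.\tag{9}$$
Each bound requires that $m$ exceed a constant times the quantity under its root. The first bound with $a=d$ gives (i), and with $a=2s$ it gives (ii).

For (iii), let $t=\min\{\lceil\theta^2\rceil,d\}$. Then $t\le2\theta^2$ and $\theta\sqrt t\,L_t\le\sqrt2D(\theta)$. The assumption on $m$ therefore covers every use of (9) below. Write $H=UV^\top$ with $\|U\|_{2,1},\|V\|_{2,1}\le\sqrt\theta$, and order the rows of each factor by decreasing norm. The maxima in (9) do not depend on this ordering.

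*Outside the leading $t\times t$ block.* This part is present only if $t<d$, and then $t\ge\theta^2$. Cut the indices into consecutive groups $I_1,I_2,\dots$ of size $t$, the last possibly smaller. Each row norm in a group is at most the average over the preceding group, so
$$\sum_{i\ge2}\|U_{I_i}\|_F\le\|U\|_{2,1}/\sqrt t.\tag{10}$$
Also $\sum_{i\ge1}\|U_{I_i}\|_F\le\sqrt\theta$, and both bounds hold for $V$. The blocks $H_{I_iI_j}$ with $(i,j)\ne(1,1)$ thus have total nuclear norm at most $2\theta/\sqrt t$. They contribute at most $C\theta\sqrt{L_t}\le C\sqrt{D(\theta)}$ to $\mathcal R(\mathcal H)$.

*Inside the leading block.* Let $a$ run through the positive values of $\lfloor2^{-j}t\rfloor$, $j\ge0$. The block is the disjoint union of the shells $\{(i,i'):a/2<\max(i,i')\le a\}$. Each shell splits into two rectangles. In the first all row indices exceed $a/2$, and in the second all column indices do. We treat the first, the second being symmetric.

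Put $b=\min\{a,\lceil\theta/\sqrt a\rceil\}$. The first $b$ columns of the rectangle have Frobenius norm at most $1$. By (9) they contribute at most $C(\theta\sqrt a+aL_a)^{1/2}$.

If columns remain, then $b\ge\theta/\sqrt a$. By the ordering,
$$\sum_{i>a/2}\|u_i\|_2^2\le2\theta/a,\qquad\sum_{i>b}\|v_i\|_2^2\le\theta/b\le\sqrt a.$$
The rest of the rectangle therefore has nuclear norm at most $\sqrt{2\theta}\,a^{-1/4}$, and contributes at most $C(\theta\sqrt a\,L_a)^{1/2}$.

Since $a\le2\theta^2$, the whole shell contributes at most $C(\theta\sqrt a\,L_a)^{1/2}$. Finally, $\sqrt a\,L_a\le2^{-j/2}(j+2)\sqrt t\,L_t$. Summing over $j$ gives $C\sqrt{D(\theta)}$. $\square$

**Lemma 6.** Suppose $\|U\|_{2,1},\|V\|_{2,1}\le Cs$ and $\|U\|_F,\|V\|_F\le C\sqrt s$. Then $H=UV^\top-W_0$ satisfies
$$\|H\|_{(s)}\le\|H\|_*+2C\big(\|U_{S^c}\|_{2,1}+\|V_{T^c}\|_{2,1}\big).$$

*Proof.* Let $I_1$ consist of $S$ and the indices of the $s$ largest rows of $U$ outside $S$. Cut the other indices, in decreasing order of row norm, into groups $I_2,I_3,\dots$ of size $s$. As in (10),
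$$\sum_{i\ge2}\|U_{I_i}\|_F\le\|U_{S^c}\|_{2,1}/\sqrt s,\qquad\sum_{i\ge1}\|U_{I_i}\|_F\le2C\sqrt s.$$
Define $J_1,J_2,\dots$ from $V$ and $T$ likewise. We have $\|H_{I_1J_1}\|_*\le\|H\|_*$. Every other block equals $U_{I_i}V_{J_j}^\top$ and has nuclear norm at most $\|U_{I_i}\|_F\|V_{J_j}\|_F$. Summing proves the claim. $\square$

## Appendix B. Proofs of the theorems

### B.1 Proof of Theorem 1

**Part (a).** The error $H$ of a minimizer satisfies $\mathcal A(H)=0$ and $\operatorname{rank}H\le2k$. By Lemma 3, also $\Phi(H)\le Cs\sqrt r\|H\|_F$. Use Lemma 5(i) if $m_*=kd$, and Lemma 5(iii) otherwise. Lemma 4 then excludes $H\ne0$.

**Part (b).** Let $\theta=\varepsilon s\sqrt r$, where $\varepsilon<1$ will depend only on $\kappa$. We construct, with probability at least $0.9$, a matrix $W$ with
$$\operatorname{rank}W\le k,\qquad\mathcal A(W)=z,\qquad\Phi(W)\le C\theta\|W_0\|_F,\tag{11}$$
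where $C$ is absolute.

This suffices. Indeed, $\Phi(W)\le C\varepsilon s^2\le\Phi(W_0)/4$ for small $\varepsilon$, by Lemma 2. The product $\hat W$ of any minimizer then has $\psi(\hat W)\le\psi(W_0)/2$, and (6) gives
$$\|\hat W-W_0\|_F\ge\frac{\psi(W_0)}{2\gamma}\ge\frac{cs}{\sqrt r}\ge c\|W_0\|_F.$$

An interpolant remains one when observations are removed. After decreasing $c$, we may therefore assume that $m$ exceeds any given absolute constant. For small $c$ the hypothesis gives $m\le D(\theta)$, $m\le ckd$ and $m\le cd^2$. We also use
$$0<x\le\min\{d,D(\theta)\}\ \Longrightarrow\ x/L_x\le2\theta^2.\tag{12}$$
This is clear if $\theta^2\ge d$. Otherwise $x\le\theta^2l$ with $l=\ln(ed/\theta^2)$, and $L_x\ge l-\ln l\ge l/2$.

*Case $m\le d/2$.* Choose $J\subset T^c$ of size $b=\min\{k,3\}$. The subvectors $y_{\ell,J}$ are independent of $z$. For each $j\in J$, use the quotient property of $X$ to solve
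$$x_\ell^\top h_j=z_\ell\,y_{\ell j}/\|y_{\ell,J}\|_2^2,\qquad\ell=1,\dots,m.$$
Then $W=\sum_{j\in J}h_je_j^\top$ interpolates the data, and (3) gives
$$\Phi(W)\le C\sqrt{Z/L_m},\qquad Z=\sum_\ell z_\ell^2/\|y_{\ell,J}\|_2^2.$$
If $b=3$, then $\mathbb EZ=m\|W_0\|_F^2$. Markov's inequality and (12) yield (11).

If $k=2$, the hypothesis gives $m\ln(em)\le\min\{d/2,D(\theta)\}$, so the present case always applies. With probability at least $0.99$, all $\|y_{\ell,J}\|_2^2$ exceed $1/(50m)$. The expectation of $Z$ restricted to this event is at most $Cm\ln(em)\|W_0\|_F^2$. Apply Markov's inequality and (12) with $x=m\ln(em)$, noting that $L_x\le L_m$.

*Case $m>d/2$.* Choose $I\subset S^c$ of size $n=\lceil d/2\rceil$ and $J\subset T^c$ of size $b=\lceil32m/d\rceil$. For small $c$ we have $16\le b\le34m/d\le\min\{k,d/2\}$.

Let $K$ be the Gram matrix of the vectors $x_{\ell,I}\otimes y_{\ell,J}$. Let $\rho_\ell$ be the distance from the $\ell$-th vector to the span of the others. Since $m\le nb$, the vectors are almost surely linearly independent, because a nonzero bilinear form vanishes with probability zero.

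Let $W$ be the interpolant of least Frobenius norm supported on $I\times J$, so that $\|W\|_F^2=z^\top K^{-1}z$. The $z_\ell$ are independent and centred, and are independent of $K$. Hence
$$\mathbb E\big[\|W\|_F^2\ \big|\ (x_{\ell,I},y_{\ell,J})_\ell\big]=\|W_0\|_F^2\operatorname{tr}K^{-1}=\|W_0\|_F^2\sum_\ell\rho_\ell^{-2}.\tag{13}$$
The last step is the negative second moment identity [22].

Let $g$ be standard Gaussian and let $0\preceq R\preceq\mathrm{Id}$ have $\operatorname{tr}R\ge q$. Since $1+2t\lambda\ge(1+2t)^\lambda$ for $\lambda\in[0,1]$ and $t\ge0$, we have $\mathbb Ee^{-tg^\top Rg}\le(1+2t)^{-q/2}$. Integrating against $dt$ and $t\,dt$ gives, for $q>2$ and $q>4$ respectively,
$$\mathbb E(g^\top Rg)^{-1}\le\frac1{q-2},\qquad\mathbb E(g^\top Rg)^{-2}\le\frac1{(q-4)^2}.\tag{14}$$

Fix $\ell$, condition on the other vectors, and write $x=x_{\ell,I}$, $y=y_{\ell,J}$. Then $\rho_\ell^2=\|\Pi(x\otimes y)\|_2^2$ for a projection $\Pi$ of rank at least $nb-m\ge nb/2$. As a quadratic form in $x$, this has norm at most $\|y\|_2^2$ and trace
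$$\sum_{i=1}^n\|\Pi(e_i\otimes y)\|_2^2=n\,y^\top Ry,\qquad0\preceq R\preceq\mathrm{Id},\quad\operatorname{tr}R\ge b/2.$$
Let $\mathcal E_\ell$ be the event $n\,y^\top Ry\ge4\|y\|_2^2$. Applying (14) first in $x$ and then in $y$ gives
$$\mathbb E[\rho_\ell^{-2}\mathbf 1_{\mathcal E_\ell}]\le\mathbb E\frac2{n\,y^\top Ry}\le\frac8{nb}\le\frac1{2m}.$$
The length and direction of $y$ are independent, so
$$\mathbb E\Big(\frac{\|y\|_2^2}{y^\top Ry}\Big)^2=\frac{\mathbb E(y^\top Ry)^{-2}}{\mathbb E\|y\|_2^{-4}}\le\frac{b^2}{(b/2-4)^2}\le16.$$
Thus $\mathbb P(\mathcal E_\ell^c)\le256/n^2$. Since $m\le cd^2$, all the events $\mathcal E_\ell$ hold with probability at least $0.95$.

By (13) and Markov's inequality, $\|W\|_F^2\le10\|W_0\|_F^2$ with probability at least $0.9$. Then (3) and $m\le D(\theta)\le2\theta\sqrt d$ give
$$\Phi(W)\le b\sqrt n\,\|W\|_F\le C\frac m{\sqrt d}\|W_0\|_F\le C\theta\|W_0\|_F.\qquad\square$$

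### B.2 Proof of Theorem 2

**Part (a).** If $m\ge Cd$, use Lemmas 4 and 5(i). So let $m\ge C_0s^{3/2}L$ with $C_0$ large, and put $c_0=1/(4\kappa)$. We claim that, with the stated probability, every minimizer $(u,v)$ satisfies
$$\|u\|_1>c_0\sqrt s\,\|u\|_2,\qquad\|v\|_1>c_0\sqrt s\,\|v\|_2.\tag{15}$$

Assume (15). Since $\|u\|_1+\|v\|_1\le Cs$, the hypotheses of Lemma 6 hold. That lemma, Lemma 3 and $\operatorname{rank}H\le2$ give $\|H\|_{(s)}\le C\|H\|_F$. Lemmas 4 and 5(ii) then give $H=0$.

By symmetry it suffices to prove (15) for $v$. The claim is scale invariant, so now let $W_0=pq^\top$ with unit vectors $p,q$. Then $\|q\|_\infty\le\kappa/\sqrt s$ and $\Phi(W_0)\le s$. We must exclude pairs with
$$\mathcal A(uv^\top)=z,\qquad\|v\|_2=1,\qquad\|v\|_1\le c_0\sqrt s,\qquad\|u\|_1\|v\|_1\le s.\tag{16}$$

*Step 1: an upper bound on $\|Xu\|_2$.* With probability at least $1-Ce^{-cm}$ the following hold.

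1. For all $h$, $\|Xh\|_2\le C(\sqrt m\|h\|_2+\sqrt L\|h\|_1)$.
2. For at least $3m/4$ indices, $|z_\ell|\le4$.
3. For every unit $h$ with $\|h\|_1\le10^{-3}\sqrt{m/L}$, we have $|x_\ell^\top h|\ge1/20$ for at least $3m/4$ indices. The same holds for the $y_\ell$.

The first statement is (8) with $\rho=m^{-1/2}$ and $\beta=L^{-1/2}$. The second follows from $\mathbb P(|z_\ell|>4)\le1/16$ and Hoeffding's inequality.

For the third, take the $20$-Lipschitz function $\phi$ that equals $1$ on $[-1/20,1/20]$ and vanishes outside $[-1/10,1/10]$. Then $\mathbb E\phi(x_\ell^\top h)\le0.08$. Symmetrization and contraction bound the expected supremum of $m^{-1}\sum_\ell(\phi(x_\ell^\top h)-\mathbb E\phi)$ by $40\sqrt2\cdot10^{-3}<0.06$. By bounded differences, the supremum exceeds its mean by $0.1$ with probability at most $e^{-m/50}$. The total is below $1/4$.

For a pair (16), statements 2 and 3 give $|x_\ell^\top u|\le80$ for at least $m/2$ indices. Applying statement 3 to $u/\|u\|_2$ shows that either $\|u\|_2\le1600$ or $\sqrt m\|u\|_2\le10^3\sqrt L\|u\|_1$. In both cases statement 1 gives
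$$\|Xu\|_2\le C\big(\sqrt m+\sqrt L\,\|u\|_1\big).\tag{17}$$

*Step 2: small denominators.* Fix $\beta\in\{1,2,4,\dots\}$ with $\beta\le c_0\sqrt s$. Let $\mathcal V_\beta$ be the set of unit vectors of $\ell_1$ norm at most $2\beta$. Put
$$\delta=(C_1\beta^2L/m)^{1/3},$$
where $C_1$ is a large absolute constant. Since $\delta^3\le C_1/C_0$, the choice of $C_0$ makes $\delta$ as small as we need. By Sudakov's inequality, $\mathcal V_\beta$ contains a $\delta$-net of size at most $\exp(C\delta m/C_1)$.

Fix a net point $v'$. Then $|\langle v',q\rangle|\le2\beta\kappa/\sqrt s\le1/2$. Let $v',e$ be an orthonormal basis of $\operatorname{span}(v',q)$. Call an index $\ell$ *good* if
$$|y_\ell^\top v'|\le\delta,\qquad1\le|y_\ell^\top e|\le2,\qquad|x_\ell^\top p|\ge1.$$
A good index has $|z_\ell|\ge(\sqrt3-\delta)/2\ge1/3$. Indices are good independently, with probability at least $2c_1\delta$ for an absolute $c_1>0$. By Chernoff's bound, at least $n=\lceil c_1\delta m\rceil$ indices are good, except with probability $e^{-c_1\delta m/4}$. Let $I$ consist of the first $n$ of them.

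Take $v\in\mathcal V_\beta$ within distance $\delta$ of $v'$, and put $h=v-v'$. Then $\|h\|_2\le\delta$ and $\|h\|_1\le4\beta$. Let $\Pi$ project onto $\operatorname{span}(v',q)^\perp$. Goodness gives
$$\|Y_Iv'\|_2\le\delta\sqrt n,\qquad\|Y_I(\mathrm{Id}-\Pi)h\|_2\le\delta\sqrt{5n}.$$
The matrix $Y\Pi$ is independent of $I$. Also $\beta\sqrt L\le\delta\sqrt n$ once $C_1c_1\ge1$. So (8) gives $\|Y_I\Pi h\|_2\le C\delta\sqrt n$ for all such $h$, except with probability $e^{-n/2}$.

For large $C_1$ we can take a union bound over the net. Except with probability $2e^{-c\delta m}$, every $v\in\mathcal V_\beta$ then has a set $I$ of $n$ indices with
$$\min_{\ell\in I}|z_\ell|\ge1/3,\qquad\|Y_Iv\|_2\le C\delta\sqrt n.\tag{18}$$
Since $\delta m\ge(\beta m)^{2/3}$, the failure probabilities sum over $\beta$ to at most $Ce^{-cm^{2/3}}$.

*Step 3: conclusion.* Given a pair (16), choose $\beta$ with $\beta\le\|v\|_1\le2\beta$. By (18) and Cauchy–Schwarz,
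$$n/3\le\sum_{\ell\in I}|x_\ell^\top u|\,|y_\ell^\top v|\le C\delta\sqrt n\,\|Xu\|_2.$$
Hence $\|Xu\|_2\ge c\sqrt{m/\delta}$. As $\delta$ is small, (17) forces $\|u\|_1\ge c\sqrt{m/(\delta L)}$. Therefore
$$\|u\|_1\|v\|_1\ge c\,\beta^{2/3}(m/L)^{2/3}\ge c\,C_0^{2/3}s,$$
with $c$ independent of $C_0$. For large $C_0$ this contradicts (16).

**Part (b).** As in Section B.1, we may assume that $m$ is large and that $m\le\min\{d/2,D(\varepsilon s^{3/4})\}$. Fix $j\notin T$, put $\delta=(L_m/m)^{1/3}$, and let
$$w_\ell=\delta\operatorname{sign}(y_{\ell j})\,\mathbf 1\{|y_{\ell j}|\le\delta\}.$$
Since $z_\ell$ is independent of $y_{\ell j}$,
$$\mathbb E\|w\|_2^2\le\delta^3m=L_m,\qquad\mathbb E\sum_\ell\frac{z_\ell^2}{\max\{\delta,|y_{\ell j}|\}^2}\le\frac{2m}\delta\|W_0\|_F^2.$$
With probability at least $0.9$, both quantities are at most $50$ times these bounds, and both $X$ and $Y$ have the quotient property.

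Solve $Yh=w$ with $\|h\|_1\le C$, and put $v=e_j+h$. Then $\|v\|_1\le C$ and $|y_\ell^\top v|\ge\max\{\delta,|y_{\ell j}|\}$ for every $\ell$. Next solve $x_\ell^\top u=z_\ell/(y_\ell^\top v)$ by the quotient property. The matrix $uv^\top$ interpolates the data, and by (12)
$$\Phi(uv^\top)\le C\sqrt{\frac m{\delta L_m}}\,\|W_0\|_F=C\Big(\frac m{L_m}\Big)^{2/3}\|W_0\|_F\le C\varepsilon^{4/3}s\|W_0\|_F.$$
This gives (11), and the conclusion follows as before. $\square$

### B.3 Proof of Theorem 3

**Part (a).** If $k\le s$, use Lemmas 4 and 5(i). Otherwise let $W=W_0+H$ be the product of a minimizer. By (2),
$$\psi(W_{ST})+\psi(H_{S^cT^c})\le\psi(W)\le\psi(W_0)\le\psi(W_{ST})+\psi(H_{ST}).$$
With (3) this gives $\Phi(H_{S^cT^c})\le\Phi(H_{ST})\le s^{3/2}\|H\|_F$. The matrix $H-H_{S^cT^c}$ has rank at most $2s$, and both parts have Frobenius norm at most $\|H\|_F$.

Since $D(s^{3/2})\le2sd$, Lemma 5(i) and (iii) show that the set of all such normalized matrices $H$, over all targets, has $\mathcal R\le C\sqrt{sd}$. Apply Lemma 4.

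**Part (b).** Let $W_1$ have rank $r-1$, with nonzero rows and columns exactly $1,\dots,s-1$. Put $W_0=W_1+\varepsilon e_se_s^\top$. By (2),
$$\psi(W_0)\ge\psi(W_1)+\sqrt\varepsilon.$$

Let $W_1=U_1V_1^\top$ be an optimal factorization of width $r-1$, and put $q=\min\{k,s-1\}$. Extend $V_1$ to a matrix $[V_1,V_2]$ with $q$ independent columns supported on the first $s-1$ rows. The block $V_2$ may be empty.

Since $m\le qd$, the vectors $x_\ell\otimes[V_1,V_2]^\top y_\ell$ are almost surely linearly independent. So there are $Z_1,Z_2$, not depending on $\varepsilon$, with $\mathcal A(Z_1V_1^\top+Z_2V_2^\top)=\mathcal A(e_se_s^\top)$. The pair
$$U=[U_1+\varepsilon Z_1,\ \varepsilon^{2/3}Z_2],\qquad V=[V_1,\ \varepsilon^{1/3}V_2],$$
padded with zero columns, is feasible for (1).

The first $s-1$ rows of $V_1$ are nonzero, so appending $\varepsilon^{1/3}V_2$ changes their norms by $O(\varepsilon^{2/3})$. Hence $F_0(U,V)\le2\psi(W_1)+O(\varepsilon^{2/3})$. Almost surely, this is below $2\psi(W_0)$ for all sufficiently small $\varepsilon$. The probability of recovery therefore tends to zero as $\varepsilon\to0$. $\square$

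### B.4 Proof of Theorem 4

Normalize $\sigma_1=s/r$, so that $\kappa^{-1}\le\mu\le\kappa$. Pad $U_0,V_0,A,B$ with zero columns to width $k$. Let $(U,V)$ be a minimizer and $H=UV^\top-W_0$. By Lemma 2, $F_\mu(U,V)\le F_\mu(U_0,V_0)\le Cs$. So the hypotheses of Lemma 6 hold.

Choose orthogonal $k\times k$ matrices $O_1,O_2$ with $\langle A,UO_1\rangle=\|A^\top U\|_*$ and $\langle B,VO_2\rangle=\|B^\top V\|_*$. Put $\Delta_1=U-U_0O_1^\top$ and $\Delta_2=V-V_0O_2^\top$. The function $F_\mu$ is $\mu$-strongly convex, and $F_\mu(U,V)=F_\mu(UO_1,VO_2)$. Expanding it row by row around $(U_0,V_0)$ gives
$$\begin{aligned}0\ge F_\mu(U,V)-F_\mu(U_0,V_0)\ge{}&\|A^\top U\|_*+\|B^\top V\|_*-2\operatorname{tr}\Lambda\\&+\|U_{S^c}\|_{2,1}+\|V_{T^c}\|_{2,1}+\tfrac\mu2\big(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2\big).\end{aligned}$$
By (5), the terms on the second line sum to at most $2\gamma\|H\|_F\le C\sqrt r\|H\|_F$. In particular, $\|\Delta_1\Delta_2^\top\|_*\le C\sqrt r\|H\|_F$. The matrix
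$$H-\Delta_1\Delta_2^\top=U_0(O_1^\top V^\top-V_0^\top)+\Delta_1O_2V_0^\top$$
has rank at most $2r$, so (4) gives $\|H\|_*\le C\sqrt r\|H\|_F$.

Lemma 6 now yields $\|H\|_{(s)}\le C\sqrt r\|H\|_F$, a condition that does not involve $k$. Since $\mathcal A(H)=0$ and $m\ge CrsL_s$, Lemmas 4 and 5(ii) give $H=0$ with probability at least $1-e^{-cm}$, simultaneously for all $k\ge r$. $\square$
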